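# The Limits of Coding in Collaborative Relaying: A Sharp Threshold and the Distortion–Traffic Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative relaying, each client of a federated learning system combines the updates it happens to hear and sends the result to a parameter server (PS) over an uplink that may be blocked. We determine what the best linear scheme can achieve, allowing arbitrary matrix coefficients and a PS that knows every link state. Suppose that $n$ clients hear one another with probability $q$ and that $m$ of them reach the PS on average. Exact aggregation then has a sharp threshold: the PS must receive $R^\star=n\ln(1/q)/\ln m$ model-sized packets. With $R\ge m$ packets and $m=o(n/\ln n)$, the optimal normalized mean squared error is asymptotically $(1-R/R^\star)^+(1-q)/(qm)$. In particular, plain summation is optimal, including its leading constant, whenever $R=o(R^\star)$. For arbitrary link probabilities bounded away from one, we characterize the optimal error up to a constant factor, a logarithmic change in traffic and an additive $n^{-2}$. All bounds are uniform in the model dimension.

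## I. Introduction

A round of federated learning (FL) ends with the PS forming the sum of the clients' updates. When uplinks are blocked, part of this sum is lost. Yemini, Saha, Ozfatura, Gündüz and Goldsmith [1] proposed collaborative relaying (ColRel) to repair the loss. Each client sends a fixed linear combination of the updates it has heard, and the PS adds whatever arrives. The PS can be blind to the identities of the senders, and the weights are chosen to minimize a variance bound.

This leaves open how much is lost by using such a simple scheme. A PS that knows the link states could solve a linear system, and clients could adapt their coefficients to what they heard. In gradient coding, such decoding turns an error that decays inversely with the redundancy into one that decays exponentially. Connectivity does not rule out a similar gain here: if client links work with constant probability, $O(\ln n)$ connected clients together hold every update.

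The obstacle, as noted in [1], is that the channel chooses each client's neighbors. Moreover, a client does not know what the others heard. We quantify this obstacle exactly. In a homogeneous network, coding gains nothing to first order until the traffic is within a logarithmic factor of forwarding every update separately.

*Related works.* The analysis in [1], and its private mean estimation counterpart [2], optimize weights within a fixed family of schemes. Cooperative gradient coding [3] applies a predesigned gradient code to the same network and studies its outage probability. These are achievability results. We know of no earlier converse covering all linear schemes in this model.

Gradient coding [4] has exact communication tradeoffs for designed assignments [5] and for arbitrary globally known assignments [6]. Approximate gradient codes attain exponentially small error on suitably designed assignments [7]–[9]. In hierarchical coded aggregation [10], [11], the first hop suffers erasures, but the helpers report their erasure patterns before transmitting and have reliable uplinks. In our setting each encoder knows only its own part of a random assignment.

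The order $n/\ln n$ also appears in the minrank of random graphs [12]. That result concerns exact index coding over finite fields and holds up to constant factors. Our problem calls for a bound that survives approximation and arbitrarily ill-conditioned real coefficients. We build on the coherence-reducing reweighting of Cohen et al. [13], of which we need a block version that is monotone in the subspace, and on Tropp's matrix Laplace transform method [14]. Our code combines the familiar devices of summing over batches [4], [8] and random linear coding [15].

### A. Main Contributions

- We find the traffic needed for exact aggregation in homogeneous networks, including its leading constant.
- We determine the optimal distortion at every traffic level $R\ge m$ when the uplink probability is $o(1/\ln n)$.
- We characterize heterogeneous networks. Up to constants, coding improves on blind ColRel only by removing the error of the $O((R+1)\ln n)$ worst-connected clients.

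### B. Paper Organization

Section II defines the model. Section III states the results and explains the converse. Section IV gives the matching schemes, and Section V concludes. The converse proofs are in the appendices.

## II. System Model for Coded Relaying

Client $i\in[n]$ holds an update $v_i\in\mathbb R^d$, where $n\ge2$. Let $v\in\mathbb R^{nd}$ be the stack of the updates, and let $\mathbf 1\in\mathbb R^{nd\times d}$ be the stack of $n$ identity matrices. The PS wants $\mathbf 1^\top v=\sum_i v_i$.

### A. Communication Model

We consider one round of the model of [1]. The uplink of client $j$ has state $\tau_j\sim\mathrm{Bernoulli}(p_j)$. The link from $i$ to $j$ has state $\tau_{ij}\sim\mathrm{Bernoulli}(p_{ij})$, with $p_{jj}=1$. The uplink states and the pairs $(\tau_{ij},\tau_{ji})$, $i<j$, are mutually independent. Any correlation within a pair is allowed. Write
$$\mathcal A_j=\{i:\tau_{ij}=1\},\qquad \mathcal S=\{j:\tau_j=1\},\qquad m=\sum_jp_j .$$

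### B. Linear Relaying Schemes

Client $j$ sends $B_jv$, where $B_j\in\mathbb R^{k_j\times nd}$ vanishes on the blocks outside $\mathcal A_j$. The pair $(k_j,B_j)$ may be any measurable function of $\mathcal A_j$, private randomness and public randomness. This includes signed weights, sketching and coding across coordinates.

The *traffic* of a scheme is $\frac1d\mathbb E\sum_{j\in\mathcal S}k_j$, the expected number of model-sized packets delivered. ColRel has traffic $m$.

### C. PS Aggregation

The PS knows all link states and all matrices $B_j$. It receives the messages of $\mathcal S$ separately and forms an arbitrary estimate $\hat s$. The *distortion* is
$$\mathcal E=\frac1{nd}\,\mathbb E\Big\|\hat s-\sum_iv_i\Big\|^2,\qquad v\sim\mathcal N(0,I).$$
For $\hat s=\sum_iw_iv_i$, this equals $\frac1n\sum_i\mathbb E(w_i-1)^2$, the usual decoding error of approximate gradient coding. A lower bound on $\mathcal E$ also bounds the worst-case mean squared error relative to $\|v\|^2$. Let $\mathcal E^\star(R)$ be the infimum of $\mathcal E$ over schemes with traffic at most $R$.

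Let $V_j$ be the row space of $B_j$, let $V_{\mathcal S}=\sum_{j\in\mathcal S}V_j$, and write $P_V$ for the orthogonal projection onto $V$. The Gaussian conditional mean is the best estimate, so
$$nd\,\mathcal E\ge\mathbb E\|(I-P_{V_{\mathcal S}})\mathbf 1\|^2. \tag{1}$$
Matrix norms are Frobenius norms unless stated otherwise. Aggregation is *exact* when the columns of $\mathbf 1$ lie in $V_{\mathcal S}$. The PS then recovers the sum for every input.

## III. Optimal Distortion and the Threshold for Exact Aggregation

### A. Homogeneous Networks

**Assumption 1.** We have $p_j=p$ and $p_{ij}=q$ for $i\ne j$, where $q\in(0,1)$ is fixed. As $n\to\infty$, the number $m=np$ satisfies $\ln m/\ln\ln n\to\infty$.

Define
$$R^\star=\frac{n\ln(1/q)}{\ln m},\qquad \mathcal E_0=\frac{1-q}{qm}.$$

**Theorem 1 (Distortion–traffic tradeoff).** *Under Assumption 1, the following hold for $R\ge m$, uniformly in $d$.*

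*(a) Every linear scheme with traffic at most $R$ satisfies*
$$\mathcal E\ge\Big(1-\frac R{R^\star}-o(1)\Big)\mathcal E_0,\qquad \Pr(\text{exact})\le\frac R{R^\star}+o(1).$$

*(b) For fixed $\epsilon>0$ and $R\ge(1+\epsilon)R^\star$, some scheme with traffic $R$ is exact with probability $1-n^{-\omega(1)}$.*

*(c) Plain summation has traffic $m$ and distortion at most $(1+o(1))\mathcal E_0$. If $p\ln n\to0$, then*
$$\mathcal E^\star(R)=\Big[\Big(1-\frac R{R^\star}\Big)^++o(1)\Big]\mathcal E_0 .$$

Part (a) is proved in Appendix D, and parts (b) and (c) in Section IV.

Plain summation is ColRel with equal weights on neighbors, normalized by the number of arrivals. It needs only the superposed signal and this count. Thus, for $R=o(R^\star)$, access to identities, link states and separate messages has no further first-order value.

Taking $R=m$ gives the setting of [1].

**Corollary 1 (One packet per client).** *Suppose each client sends at most $d$ numbers, and $p=x\ln(1/q)/\ln n$ for a fixed $x>0$. If $x>1$, exact aggregation is possible with probability tending to one. If $x<1$, the optimal distortion lies between $(1-x-o(1))\mathcal E_0$ and $(1+o(1))\mathcal E_0$.*

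**Remark.** The bound on $\Pr(\text{exact})$ extends to deterministic continuously differentiable encoders, where exactness means that the messages determine the sum for every input. For each link realization, the Jacobian of the received messages has locally constant rank on an open dense set. There its kernel is tangent to the fibers of the message map, so exactness puts the columns of $\mathbf 1$ in its row space. There are finitely many realizations, so we can linearize at a point common to all these sets. The resulting linear scheme has the same traffic and is exact whenever the original is.

### B. Arbitrary Networks

Let $\nu_i=\sum_jp_jp_{ij}$ be the expected number of connected clients that hear $i$. Let $o_i=\prod_j(1-p_jp_{ij})$ be the probability that there is none. Order the clients so that $\nu_1\le\dots\le\nu_n$, and set
$$F(k)=\frac1n\sum_{i}o_i+\frac1n\sum_{i>k}\frac1{1+\nu_i}.$$

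**Theorem 2 (Heterogeneous links).** *Suppose $p_j\le q$ for all $j$ and $p_{ij}\le q$ for all $i\ne j$, where $q\in(0,1)$. There are $c,C>0$, depending only on $q$, such that for all $n$, $d$ and $R\ge m$,*
$$c\,F\big(C(R+1)\ln n\big)\le\mathcal E^\star(R)\le F\Big(\Big\lfloor\frac{R-m}{2\ln n}\Big\rfloor\Big)+n^{-2}.$$
*Blind ColRel achieves distortion at most $\frac1n\sum_i(1+\nu_i)^{-1}$.*

The lower bound is proved in Appendix C, and the upper bounds in Section IV.

### C. Idea of the Converse

To beat averaging, the PS must use the other messages to cancel the random part of message $j$. Those messages span a subspace independent of $\mathcal A_j$. We down-weight $K$ coordinates per dimension so that this subspace becomes evenly spread. When $q^K\ll1/m$, almost none of its directions can concentrate on $\mathcal A_j$, and cancellation fails on the remaining coordinates.

The reweighting depends on the omitted client $j$. Monotonicity lets us replace all these reweightings by a common one. It affects about $KR$ clients' worth of coordinates, a fraction $R/R^\star$ of the total.

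## IV. Schemes That Attain the Bounds

### A. Coding over Small Groups

Fix $\gamma\in(0,1)$ and put $b=\lfloor(1-\gamma)\ln m/\ln(1/q)\rfloor$. Choose $g$ disjoint groups of at most $b$ clients each. Every client computes the sum of each group that it heard in full. It sends $\rho$ combinations of these sums, with independent Gaussian scalar coefficients.

**Lemma 1.** *Under Assumption 1, if $g\le(1-\gamma)^2\rho m$, the PS recovers all group sums with probability $1-n^{-\omega(1)}$.*

*Proof.* By the Chernoff bound, $|\mathcal S|\ge(1-\gamma)m$ except with probability $n^{-\omega(1)}$. Condition on such an $\mathcal S$. The received coefficient matrix almost surely has rank $g$ if the groups can be matched to distinct packets containing them.

Otherwise, Hall's theorem gives $k\ge1$ groups and fewer than $k/\rho$ connected clients, such that no other connected client hears any of these groups in full. There are at most $n^{2k}$ such choices, and at least $\gamma(1-\gamma)m$ other connected clients.

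The event that a given client hears a given group has probability at least $q^b\ge m^{\gamma-1}$. It shares a pair of reciprocal links with at most $b$ other such events. Hence a fraction $1/(b+1)$ of the relevant events are mutually independent. The failure probability is at most
$$\sum_{k\ge1}n^{2k}\exp\Big(-\frac{k\gamma(1-\gamma)m^\gamma}{b+1}\Big)=n^{-\omega(1)}.\qquad\square$$

*Proof of Theorem 1(b).* Take $\rho=\lceil R/m\rceil$, and let each client transmit with probability $R/(\rho m)\ge1/2$. This gives traffic $R$ and replaces $m$ by $R/\rho\in[m/2,m]$. Covering all clients takes $(1+o(1))R^\star/(1-\gamma)$ groups, so Lemma 1 applies for small $\gamma$. When $R=m$, each client sends one packet. $\square$

### B. Combining Coding with Summation

*Proof of Theorem 1(c).* In plain summation, client $j$ sends $qv_j+\sum_{i\in\mathcal A_j\setminus\{j\}}v_i$. The PS divides the total by $q|\mathcal S|$, or outputs zero if $\mathcal S$ is empty. Given a nonempty $\mathcal S$, each weight $w_i$ has mean one and variance at most $(1-q)/(q|\mathcal S|)$. The Chernoff bound for $|\mathcal S|$ gives $\mathbb E(w_i-1)^2\le(1+o(1))\mathcal E_0$.

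If $p\ln n\to0$, then $m=o(R^\star)$. Spend $\rho=\lfloor R/m\rfloor-1$ packets per client on the group code. By Lemma 1, it serves a fraction $\min\{1,(1-\gamma)^3R/R^\star\}-o(1)$ of the clients. Outputting zero for them upon failure costs $o(\mathcal E_0)$. Use the last packet for plain summation of the remaining updates. Letting $\gamma\to0$ gives the upper bound, and part (a) gives the lower bound. $\square$

*Proof of the upper bounds in Theorem 2.* Let every relay give $v_i$ the weight $1/(1+\nu_i)$. The number of delivered copies has mean $\nu_i$ and variance at most $\nu_i$. Hence $\mathbb E(w_i-1)^2\le1/(1+\nu_i)$, which is the claim for ColRel.

Now remove the first $\lfloor(R-m)/(2\ln n)\rfloor$ clients from this sum. A relay that hears such a client $i$ forwards $v_i$ separately with probability $\min\{1,2\ln n/\nu_i\}$. This costs traffic at most $2\ln n$ per client and fails with probability at most $o_i+n^{-2}$. $\square$

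## V. Conclusion

When relays know only what they heard, exact linear aggregation costs $(1+o(1))\,n\ln(1/q)/\ln m$ packets. With weak uplinks, the optimal strategy below this level is to code exactly for some clients and average the rest.

Our results concern one round with one client-to-client hop, and two questions remain open in that setting. When $m$ is a constant fraction of $R^\star$, we locate the threshold but not the exact distortion constant below it. We also do not know whether general nonlinear digital codes can do better.

## Appendix A: Reweighting and Erasures

Here vectors consist of at most $n$ blocks of length $d$. We write $z_i$ for block $i$, $z_{\mathcal T}$ for the restriction to the blocks in $\mathcal T$, and $\|z\|_N=\|N^{1/2}z\|$. A *product subspace* has the form $\bigoplus_iY_i$ with $Y_i\subseteq\mathbb R^d$. A subspace $U$ is *$K$-spread* if every diagonal block of $P_U$ is $\preceq I/K$.

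For $d=1$, a matrix with the first two properties below is provided by [13, Theorem 2].

**Lemma 2 (Monotone reweighting).** *For $K\ge1$, one can assign to each subspace $W$ a block-diagonal matrix $0\preceq D(W)\preceq I$ such that:*

1. *$\operatorname{tr}(I-D(W))\le K\dim W$;*
2. *$D(W)^{1/2}W$ is $K$-spread;*
3. *$W'\subseteq W$ implies $D(W')\succeq D(W)$.*

*Proof.* Let the columns of $\Gamma$ be a basis of $W$. For $\eta>0$ and block-diagonal $D\succeq0$, put $H=\Gamma(\Gamma^\top(D+\eta I)\Gamma)^{-1}\Gamma^\top$. Then
$$y^\top Hy=\max_{x\in W}\{2x^\top y-x^\top(D+\eta I)x\}. \tag{2}$$
Let $\Phi(D)$ be block-diagonal with blocks $(I+KH_{ii})^{-1}$. By (2), $\Phi$ is increasing in $D$ and $\eta$ and decreasing in $W$, in the semidefinite order.

Since $\Phi(I)\preceq I$, the iterates $\Phi^k(I)$ decrease to a fixed point $D_\eta$. This point is increasing in $\eta$ and decreasing in $W$. Define $D(W)=\lim_{\eta\downarrow0}D_\eta$. Property 3 follows.

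At the fixed point,
$$D_{\eta,i}^{1/2}H_{ii}D_{\eta,i}^{1/2}=(I-D_{\eta,i})/K. \tag{3}$$
Summing traces gives $\operatorname{tr}(I-D_\eta)=K\operatorname{tr}(D_\eta H)\le K\dim W$, which yields property 1.

For $x\in W$ and $y$ supported on one block, (2) and (3) give
$$2x^\top D_\eta^{1/2}y-x^\top(D_\eta+\eta I)x\le\|y\|^2/K .$$
Let $\eta\downarrow0$ and then maximize over $x$. The left side becomes $y^\top P_{D(W)^{1/2}W}\,y$, which proves property 2. $\square$

**Lemma 3.** *Let $U$ be $K$-spread, and let $\mathcal T$ contain each block independently with probability $1-s$. For $\theta,\delta>0$, there is an orthogonal decomposition $U=U^+\oplus U^-$, depending on $\mathcal T$, such that $\|u_{\mathcal T}\|^2\ge\delta\|u^+\|^2$ for all $u=u^++u^-\in U$, and*
$$\mathbb E\dim U^-\le\big[e^{\theta\delta}\big(s+(1-s)e^{-\theta}\big)\big]^K\dim U .$$

*Proof.* Let $\Gamma$ have orthonormal columns spanning $U$, and put $L_i=\Gamma_i^\top\Gamma_i$. Then $L_i\preceq I/K$ and $\sum_iL_i=I$. Let $U^-$ correspond to the eigenvalues of $G=\sum_{i\in\mathcal T}L_i$ below $\delta$. The first claim follows.

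For independent bounded random symmetric matrices $X_i$, [14, Lemma 3.4] states that
$$\mathbb E\operatorname{tr}\exp\sum_iX_i\le\operatorname{tr}\exp\sum_i\ln\mathbb Ee^{X_i}.$$
Take $X_i=-\theta KL_i$ for $i\in\mathcal T$, and $X_i=0$ otherwise. The function $\varphi(y)=\ln(s+(1-s)e^{-\theta y})$ is convex and vanishes at zero. Thus $\ln\mathbb Ee^{X_i}=\varphi(KL_i)\preceq\varphi(1)KL_i$, and
$$\mathbb E\operatorname{tr}e^{-\theta KG}\le e^{K\varphi(1)}\dim U.$$
Each eigenvalue below $\delta$ contributes at least $e^{-\theta K\delta}$ to the trace. $\square$

The exceptional space $U^-$ need not be a product subspace. The next lemma replaces it by one, at a logarithmic cost in dimension.

**Lemma 4 (Erasure lemma).** *Fix $s,\gamma\in(0,1)$, and let $D=D(W)$. Let $\mathcal T$ contain each block independently with probability at least $1-s$. There is a product subspace $Y$, depending on $W$, $\mathcal T$ and auxiliary randomness, such that*
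$$\min_{y\in Y}\|x+y\|_D\le C\|x_{\mathcal T}\|\quad\text{for all }x\in W,\qquad \mathbb E\dim Y\le C\ln n\cdot s^{(1-\gamma)K}\dim W.$$
*The constant $C$ depends only on $s$ and $\gamma$.*

*Proof.* Choose $s_1\in(s,1)$ and $\theta,\delta>0$ with $e^{\theta\delta}(s_1+(1-s_1)e^{-\theta})\le s^{1-\gamma}$. Put $s_2=s/s_1$. Couple $\mathcal T$ with independent random sets $\mathcal T_1,\mathcal T_2\subseteq\mathcal T$ whose inclusion probabilities are $1-s_1$ and $1-s_2$. Apply Lemma 3 to $U=D^{1/2}W$ and $\mathcal T_1$. This gives $\mathbb E\dim U^-\le s^{(1-\gamma)K}\dim W$.

Choose $\delta'>0$ so that $\beta=e^{\delta'}(s_2+(1-s_2)/e)<1$. Apply Lemma 2 to $U^-$ with parameter $K'=\max\{1,\ln n/\ln(1/\beta)\}$, obtaining $D'$. Then apply Lemma 3 to $D'^{1/2}U^-$ and $\mathcal T_2$, with parameters $1$ and $\delta'$. Given $\mathcal T_1$, the new exceptional space has expected dimension at most $\dim U^-/n$. Let $\Lambda$ be the product of its projections onto the blocks. Then $\Lambda$ contains it, and $\mathbb E\dim\Lambda\le\mathbb E\dim U^-$.

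For $u\in U$, we have $\|u^+\|\le C\|u_{\mathcal T}\|$. Since $D'\preceq I$ is block-diagonal, we also have
$$\operatorname{dist}(D'^{1/2}u^-,\Lambda)\le C\|u^-_{\mathcal T_2}\|\le C(\|u_{\mathcal T}\|+\|u^+\|).$$

Let $Z$ be spanned by the eigenvectors of $D'$ with eigenvalue below $1/2$. It is a product subspace of dimension at most $2K'\dim U^-$. Let $\Psi$ equal $D'^{-1/2}$ on $Z^\perp$ and zero on $Z$. This matrix is block-diagonal, has operator norm at most $\sqrt2$, and satisfies $\Psi D'^{1/2}=I-P_Z$. The product subspace $X=Z+\Psi\Lambda$ therefore satisfies
$$\operatorname{dist}(u,X)\le\|u^+\|+\sqrt2\operatorname{dist}(D'^{1/2}u^-,\Lambda)\le C\|u_{\mathcal T}\|.$$

Take $Y=(D^{1/2})^\dagger X$, so that $D^{1/2}Y$ is the projection of $X$ onto the range of $D$. This projection does not increase the distance to $u=D^{1/2}x$, and $\|u_{\mathcal T}\|\le\|x_{\mathcal T}\|$. Finally, $\mathbb E\dim Y\le(2K'+1)\,\mathbb E\dim U^-$. $\square$

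For a product subspace $Y$, define the block-diagonal matrix
$$D/Y=D^{1/2}(I-P_{D^{1/2}Y})D^{1/2}.$$
It satisfies $\|x\|_{D/Y}=\min_{y\in Y}\|x+y\|_D$, so it is increasing in $D$ and decreasing in $Y$. Moreover,
$$0\preceq D-D/Y\preceq I,\qquad \operatorname{rank}(D-D/Y)\le\dim Y. \tag{4}$$

## Appendix B: Leaving Out One Relay

Fix a scheme with traffic at most $R$ and distortion $\mathcal E$. Fix $\pi\in(0,1)$ with $p_j\le\pi$ for all $j$, and parameters $M>0$, $K\ge1$ and $\gamma\in(0,1)$.

Let $\mathcal J$ contain each client $j$ independently with probability $p_j/\pi$. For $t\in[\pi,1]$, let $\mathcal S$ retain each member of $\mathcal J$ independently with probability $t$. At $t=\pi$, this has the law of the connected set. Put $\mathcal I=[n]\setminus\mathcal J$. If $|\mathcal J|>M$, replace all three sets by the empty set.

From now on, delete the blocks outside $\mathcal I$ from $\mathbf 1$ and from all vectors of each $V_j$. This does not increase the distance in (1), and it preserves exactness.

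Given $\mathcal J$, the links within $\mathcal J$ and the public randomness, the pairs $(\mathcal A_j\cap\mathcal I,V_j)$, $j\in\mathcal J$, are independent. Each $\mathcal A_j\cap\mathcal I$ has independent membership indicators, with probabilities at most $q$. All independence statements below are conditional on this information and on $\mathcal S$. Expectations are unconditional unless stated otherwise, and sums over $j$ run over $\mathcal S$.

Define
$$r=(I-P_{V_{\mathcal S}})\mathbf 1,\qquad r^j=(I-P_{V_{\mathcal S\setminus j}})\mathbf 1,\qquad h_j=r^j-r.$$
Write $\mathbf 1-r=\sum_jc_j$, with the columns of $c_j$ in $V_j$, choosing the decomposition of least norm. Applying $I-P_{V_{\mathcal S\setminus j}}$ shows that $h_j=(I-P_{V_{\mathcal S\setminus j}})c_j$. Hence $x_j=c_j-h_j$ has its columns in $V_{\mathcal S\setminus j}$.

The function $e(t)=\mathbb E\|r\|^2$ is a nonincreasing polynomial. Differentiating the product measure (Russo's formula) and using $\|r^j\|^2-\|r\|^2=\|h_j\|^2$, we get
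$$e(t)\le nd\,\mathcal E,\qquad -te'(t)=\mathbb E\sum_j\|h_j\|^2. \tag{5}$$

Next put
$$W=V_{\mathcal S}+\operatorname{range}\mathbf 1,\quad W^j=V_{\mathcal S\setminus j}+\operatorname{range}\mathbf 1,\quad D=D(W),\quad D^j=D(W^j).$$
The traffic constraint gives $\mathbb E\dim W\le w:=(R/\pi+1)d$.

Since $W^j$ is independent of $\mathcal A_j\cap\mathcal I$, Lemma 4 applies to $W^j$ with $\mathcal T=\mathcal I\setminus\mathcal A_j$ and $s=q$. Call its output $Y^j$, and set
$$N^j=D^j/Y^j,\qquad Y=\sum_jY^j,\qquad Q=D/Y .$$

**Lemma 5.** *With $C$ depending only on $q$ and $\gamma$,*
$$0\preceq Q\preceq N^j\preceq D^j\preceq I,\qquad \|c_j\|_{N^j}+\|x_j\|_{N^j}\le C\|h_j\|, \tag{6}$$
$$\mathbb E\sum_j\dim Y^j\le CM\ln n\cdot q^{(1-\gamma)K}w, \tag{7}$$
$$\mathbb E\operatorname{tr}D\ge d\,\mathbb E|\mathcal I|-Kw,\qquad 0\le\operatorname{tr}(D-Q)\le\dim Y. \tag{8}$$
*Furthermore, $r=0$ implies $Q=0$.*

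*Proof.* Monotonicity gives $D\preceq D^j$. Together with $Y\supseteq Y^j$, this yields the ordering in (6).

Suppose $x$ has its columns in $W^j$. Since $c_j$ vanishes on $\mathcal T$, Lemma 4 gives $\|x\|_{N^j}\le C\|x_{\mathcal T}\|\le C\|c_j-x\|$. The triangle inequality then gives $\|c_j\|_{N^j}\le(C+1)\|c_j-x\|$. Taking $x=x_j$ proves (6).

If $r=0$, the columns of $c_j$ lie in $W^j$, and we may take $x=c_j$. Then $Qc_j=0$ for all $j$, so $Q\mathbf 1=0$ and hence $Q=0$.

Finally, (7) follows from Lemma 4 and $|\mathcal S|\le M$, while (8) follows from Lemma 2 and (4). $\square$

## Appendix C: The Lower Bound in Theorem 2

Take $\pi=q$, $M=n$, $\gamma=1/2$ and $K=\max\{1,4\ln n/\ln(1/q)\}$. By the mean value theorem, some $t\in[q,1]$ has $-e'(t)\le e(q)/(1-q)$. At this $t$, (5) and (6) give
$$\mathbb E\Big[\|r\|^2+\sum_j\|c_j\|_Q^2\Big]\le Cnd\,\mathcal E. \tag{9}$$

Put $\theta_i=\operatorname{tr}Q_i/d$ for $i\in\mathcal I$, and $\theta_i=0$ otherwise. By (7), (8) and $m\le R$,
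$$\sum_i(1-\mathbb E\theta_i)\le m/q+(K+C)(R/q+1)\le C(R+1)\ln n.$$
So all but $2C(R+1)\ln n$ clients have $\mathbb E\theta_i\ge1/2$.

Let $\ell_i$ count the members of $\mathcal S$ that hear $i$, so that $\mathbb E\ell_i\le\nu_i/q$. For $i\in\mathcal I$, the right side of $I=r_i+\sum_jc_{j,i}$ has at most $1+\ell_i$ nonzero terms. Multiplying by $Q_i^{1/2}$ and applying Cauchy–Schwarz gives
$$\frac{d\,\theta_i}{1+\ell_i}\le\|r_i\|^2+\sum_j\|Q_i^{1/2}c_{j,i}\|^2 .$$
By (9), a second use of Cauchy–Schwarz, and $\theta_i\le1$,
$$Cn\,\mathcal E\ge\sum_i\mathbb E\frac{\theta_i}{1+\ell_i}\ge\sum_i\frac{(\mathbb E\theta_i)^2}{1+\nu_i/q}\ge\frac q4\sum_{i>2C(R+1)\ln n}\frac1{1+\nu_i}.$$

In the original system, an update heard by no connected client contributes $d$ to the squared norm in (1). Thus also $n\mathcal E\ge\sum_io_i$. Averaging the two bounds completes the proof. $\square$

## Appendix D: Proof of Theorem 1(a)

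We may assume $m\le R\le R^\star$, so that $m=o(n)$. Fix $\gamma\in(0,1-q)$, and take
$$\pi=1-\gamma,\qquad M=\frac m{\pi^2},\qquad K=\frac{1+\gamma}{1-\gamma}\cdot\frac{\ln m}{\ln(1/q)}.$$
Constants may depend on $q$ and $\gamma$. All $o(\cdot)$ terms are uniform in $d$, $R$, $t$ and the scheme.

We have $\mathbb E|\mathcal I|=n-o(n)$, $w=o(nd)$ and $q^{(1-\gamma)K}=m^{-1-\gamma}$. Assumption 1 gives $\ln n=m^{o(1)}$. Writing $f(t)=\mathbb E\operatorname{tr}D$, we obtain from (7) and (8)
$$\mathbb E\sum_j\dim Y^j=o(nd),\qquad \frac{f(t)}{nd}\ge1-\frac{1+\gamma}{(1-\gamma)^2}\cdot\frac R{R^\star}-o(1). \tag{10}$$

At $t=\pi$, exactness forces $Q=0$, so $\Pr(\text{exact})\le1-\mathbb E\operatorname{tr}Q/(nd)$. The claimed probability bound follows from (8) and (10) on letting $\gamma\to0$.

For the distortion bound, we may assume $\mathcal E\le\mathcal E_0$. Both $e$ and $f$ are nonincreasing, and $-tf'(t)=\mathbb E\sum_j\operatorname{tr}(D^j-D)$. The mean value theorem for $me+f$ gives a $t\in[\pi,1]$ at which
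$$\mathbb E\|r\|^2+\mathbb E\sum_j\|h_j\|^2=O(nd/m),\qquad \mathbb E\sum_j\operatorname{tr}(D^j-D)=O(nd). \tag{11}$$
Fix this $t$. We will correlate $r$ with the centered link states and estimate the correlation in two ways.

**Step 1: A test matrix.** Independently place each $i\in\mathcal I\setminus\mathcal A_j$ in a set $\mathcal T_j$ with probability $\gamma/(1-q)$. For $i\in\mathcal I$, define
$$\xi_{ij}=\begin{cases}1,&i\in\mathcal A_j,\\ 0,&i\in\mathcal T_j,\\ -q/(1-q-\gamma),&\text{otherwise.}\end{cases}$$
These variables are independent, bounded and centered, with variance
$$\sigma^2=\frac{q(1-\gamma)}{1-q-\gamma}.$$
They remain independent and centered given $\mathcal T_j$. Let $\xi_j$ be block-diagonal with blocks $\xi_{ij}I$. Note that $\xi_jc_j=c_j$.

The test matrix is $\zeta=\sum_j\xi_jD^j$. For a stack $z$ of $d\times d$ blocks and a block-diagonal $N$, write $\langle z,N\rangle=\sum_i\operatorname{tr}(N_iz_i)$. Since $\xi_j$ is centered and independent of $(r^j,D^j)$,
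$$-\mathbb E\langle r,\zeta\rangle=\mathbb E\sum_j\langle h_j,\xi_jD^j\rangle. \tag{12}$$

**Step 2: The correlation is large.** Apply Lemma 4 to $W^j$ and $\mathcal T_j$, with $s=1-\gamma$ and fresh auxiliary randomness. Call the output $\tilde Y^j$, and put $\tilde N^j=D^j/\tilde Y^j$. The matrix $c_j$ vanishes on $\mathcal T_j$, and $s^{(1-\gamma)K}$ is a fixed negative power of $m$. The proof of Lemma 5 therefore gives
$$\|c_j\|_{\tilde N^j}+\|x_j\|_{\tilde N^j}\le C\|h_j\|,\qquad \mathbb E\sum_j\dim\tilde Y^j=o(mnd). \tag{13}$$

Using $h_j=c_j-x_j$ and $\xi_jc_j=c_j$, we expand
$$\begin{aligned}\langle h_j,\xi_jD^j\rangle-\langle c_j,Q\rangle={}&\langle h_j,\xi_j(D^j-\tilde N^j)\rangle+\langle c_j,\tilde N^j-N^j\rangle\\&+\langle c_j,N^j-Q\rangle-\langle x_j,\xi_j\tilde N^j\rangle.\end{aligned}$$
We bound each of the four terms in absolute value by $C\|h_j\|\sqrt{\Delta_j}$, for some $\Delta_j$ with $\mathbb E\sum_j\Delta_j=o(mnd)$.

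1. For the first term, (4) allows $\Delta_j=\dim\tilde Y^j$.

2. For the second, use $|\langle z,N\rangle|\le\sqrt{\operatorname{rank}N}\,\|Nz\|$. By (6) and (13), $\|(\tilde N^j-N^j)c_j\|\le C\|h_j\|$. By (4), we may take $\Delta_j=\dim\tilde Y^j+\dim Y^j$.

3. For the third, use $|\langle z,N\rangle|\le\sqrt{\operatorname{tr}N}\,\|z\|_N$ for $N\succeq0$. Since $0\preceq N^j-Q\preceq N^j$, we may take $\Delta_j=\operatorname{tr}(D^j-D)+\dim Y$. This is controlled by (10) and (11).

4. For the fourth, let $\Pi$ project onto the orthogonal complement of $(D^j)^{1/2}\tilde Y^j$. Then $\langle x_j,\xi_j\tilde N^j\rangle$ is the Frobenius inner product of $\Pi(D^j)^{1/2}x_j$ and $\xi_j(D^j)^{1/2}\mathbf 1$. The first factor has norm at most $C\|h_j\|$, and its columns lie in $U^j=\Pi(D^j)^{1/2}W^j$. Take
$$\Delta_j=\|P_{U^j}\,\xi_j(D^j)^{1/2}\mathbf 1\|^2 .$$
Given $W^j$, $\mathcal T_j$ and the auxiliary randomness, $U^j$ is fixed and the $\xi_{ij}$ are independent and centered. The conditional mean of $\Delta_j$ is thus at most $C\operatorname{tr}P_{U^j}\le C\dim W^j$. Hence $\mathbb E\sum_j\Delta_j\le CMw=o(mnd)$.

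By Cauchy–Schwarz and (11), the four terms contribute $o(nd)$ to (12). Moreover, $\sum_j\langle c_j,Q\rangle=\operatorname{tr}Q-\langle r,Q\rangle$, and $\mathbb E|\langle r,Q\rangle|=O(nd/\sqrt m)$. With (8) and (10), this gives
$$-\mathbb E\langle r,\zeta\rangle=f(t)+o(nd). \tag{14}$$

**Step 3: A large correlation requires a large error.** Put $\lambda=m^{-1/4}$. For a stack $z$, let $z^\circ$ be obtained by clipping the singular values of each block at $\lambda$, and let $z^\bullet=z-z^\circ$. Clipping is the Euclidean projection onto a convex set, so $z\mapsto z^\bullet$ is 1-Lipschitz. The ranks of the blocks of $z^\bullet$ sum to at most $\|z\|^2/\lambda^2$.

As in (12), $\mathbb E\langle r^\bullet,\zeta\rangle=\mathbb E\sum_j\langle r^\bullet-(r^j)^\bullet,\xi_jD^j\rangle$. Bounding nuclear norms through rank and Frobenius norm gives
$$|\mathbb E\langle r^\bullet,\zeta\rangle|\le\frac C\lambda\,\mathbb E\sum_j\|h_j\|\sqrt{\|r\|^2+\|r^j\|^2}=O(nd\,m^{-1/4}). \tag{15}$$
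Here we used (11), which implies $\mathbb E\sum_j(\|r\|^2+\|r^j\|^2)=O(nd)$.

Let $\Xi=\sum_j\xi_j$, whose block $i$ is the scalar $\Xi_i=\sum_j\xi_{ij}$ times the identity. Since $D^j-D\succeq0$,
$$\mathbb E|\langle r^\circ,\zeta-\Xi D\rangle|\le C\lambda\,\mathbb E\sum_j\operatorname{tr}(D^j-D)=O(nd\,m^{-1/4}). \tag{16}$$
By Cauchy–Schwarz and $D^2\preceq D$,
$$|\mathbb E\langle r^\circ,\Xi D\rangle|^2\le e(t)\,\mathbb E\sum_i\Xi_i^2\operatorname{tr}D_i. \tag{17}$$

It remains to bound the last expectation, in which $D$ and $\Xi$ are dependent. Write $\Xi_i^2=\sum_j\xi_{ij}^2+\sum_j\xi_{ij}\Xi_i^j$, where $\Xi_i^j=\Xi_i-\xi_{ij}$. Using $D\preceq D^j$ and independence,
$$\mathbb E\sum_{i,j}\xi_{ij}^2\operatorname{tr}D_i\le\sigma^2\,\mathbb E\sum_j\operatorname{tr}D^j\le\sigma^2Mf(t)+O(nd).$$
The cross terms have mean zero if $D_i$ is replaced by $D_i^j$. Their contribution is therefore at most
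$$C\,\mathbb E\sum_{i,j}|\Xi_i^j|\operatorname{tr}(D_i^j-D_i)\le O(m^{2/3}nd)+O\big(ndM^2e^{-cm^{1/3}}\big)=o(mnd).$$
Here we split at $|\Xi_i^j|=m^{2/3}$, and used (11) and Hoeffding's inequality.

**Step 4: Conclusion.** Put $y=f(t)/(nd)$ and $z=\sigma^2M\mathcal E$. Combining (5), (14)–(17) and the last two estimates,
$$y\le\sqrt{z\,(y+o(1))}+o(1)\le\frac{z+y}2+o(1).$$
Hence $z\ge y-o(1)$, and (10) yields
$$\mathcal E\ge\frac{(1-\gamma)^2}{\sigma^2m}\Big(1-\frac{1+\gamma}{(1-\gamma)^2}\cdot\frac R{R^\star}-o(1)\Big).$$
This holds for every small fixed $\gamma$, and $\sigma^2\to q/(1-q)$ as $\gamma\to0$. The distortion bound follows. $\square$
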